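# Locating the noise threshold of the Wasserstein metric for images

Claude

*Autonomous unpublished manuscript*

## Abstract

How different must two noisy images be before their Wasserstein distance can be measured? For $n\times n$ images with pixel noise of size $\sigma$, the noise alone produces an earth mover's distance of order $n\sigma\sqrt{\log n}$. Below that level, no denoiser can recover the difference of two arbitrary images. We prove that the distance can still be measured, almost down to the detection limit $n\sigma$. For every $\delta>0$ we construct an estimator of $W_1$ whose expected error is at most $\delta W_1+C(\delta^{-1}\log\log n)^Cn\sigma$ for all pairs of images. Together with elementary bounds, this places the threshold for measuring $W_p$ at $W_p^p\asymp n\sigma$, up to constants for $p>1$ and up to a power of $\log\log n$ for $p=1$. For bounded densities in the plane, it follows that $r^{-2}(\log\log(1/r))^C$ samples suffice to estimate a distance $r$ within one percent. The estimator synthesizes a surrogate signal that may be far from the true one but has nearly the same transport cost.

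## 1. Introduction

Wasserstein metrics are used to compare very noisy images, notably in cryo-electron microscopy. Lager, Mordant and Moscovich (2026) bound the effect of pixel noise on these metrics. In their experiments, a metric counts as robust as long as the ratio of the noisy distance to the clean distance stays near one. We ask how much noise *any* procedure can withstand under this criterion.

Say that an estimator $\widehat W$ has *noise floor* $\Theta$ at accuracy $\delta$ if

$$\mathbb E\,|\widehat W-W_p(\mu,\nu)|\le\delta\,W_p(\mu,\nu)+\Theta\qquad\text{for all images }\mu,\nu. \tag{1}$$

For $p>1$, denoising the images gives the optimal floor. The earth mover's distance, $p=1$, is different. Each of the $\log_2n$ scales carries an equal share of the noise. Two images can differ invisibly at every single location and scale, and still be at a distance much larger than $n\sigma$. That distance depends nonlinearly on how the scales interact.

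**Related work.** The factor $\sqrt{\log n}$ goes back to Ajtai, Komlós and Tusnády (1984). Armegioiu, Goldman, Grotto and Trevisan (2026) identified the constant in front of it by dynamic programming across scales. Their work is the closest technical precedent for ours. It concerns white noise, for which the Bellman equation has a smooth self-similar solution. We treat arbitrary signals, where no such solution is available.

Estimation of Wasserstein distances from samples has been studied by Do Ba et al. (2011), Liang (2019), Niles-Weed and Rigollet (2022), and Kato and Wang (2026). Their bounds leave a logarithmic gap for $W_1$ in the plane. Wavelet approximations of $W_1$ are easier to analyze under noise (Moshe et al., 2026), but they do not approximate $W_1$ within any constant factor (Naor and Schechtman, 2007).

Several of our ideas are borrowed. Estimating a norm without estimating the signal goes back to Lepski, Nemirovski and Spokoiny (1999). Moment-matched surrogates appear in Valiant and Valiant (2011) and Han, Jiao and Weissman (2018). Tartar (1990) showed that small oscillations act through quadratic statistics. We compare value functions by Lindeberg replacement and by the mollification argument of Krylov (2000).

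**Our contribution.** Theorem 3.5 lowers the noise floor of $W_1$ from $n\sigma\sqrt{\log n}$ to $n\sigma(\log\log n)^C$ at any fixed accuracy. It assumes no smoothness, sparsity or positivity. Proposition 3.3 shows that $n\sigma$ is a lower bound, and Proposition 3.4 shows that reconstructing the signal to the same accuracy is impossible. Theorem 3.6 transfers the result to i.i.d. samples.

## 2. Wasserstein metrics, flows and wavelets

**Images.** Let $n=2^L\ge16$, and let $G_n$ be the $n\times n$ grid in $\mathbb T=\mathbb R^2/\mathbb Z^2$. An image is a signed measure on $G_n$. For $\theta$ of zero mass, put
$$\|\theta\|=\sup\Big\{\int f\,d\theta:\ f\text{ is 1-Lipschitz on }\mathbb T\Big\}.$$
For images of equal mass, $W_1(\mu,\nu)=\|\mu-\nu\|$ is the signed distance of Mainini (2012). When $p>1$ we consider only probability measures.

**Two flow problems.** Let $J^\perp$ be the rotation of $J\in\mathbb R^2$ by a right angle, and set
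$$\mathcal G_1(J,v)=|J^\perp+v|,\qquad \mathcal G_0(J,v)=\begin{cases}-J\cdot v,&|v|\le1,\\+\infty,&|v|>1.\end{cases}$$
For an integrable field $J$, let $\mathcal E_\alpha(J)=\inf_\phi\int_{\mathbb T}\mathcal G_\alpha(J,\nabla\phi)$. Here $\phi$ is Lipschitz, with periodic gradient if $\alpha=1$, and itself periodic if $\alpha=0$. Beckmann duality (Santambrogio, 2015, Chapter 4) states that

$$\mathcal E_1(J)=\|\operatorname{div}J\|=-\mathcal E_0(J). \tag{2}$$

In particular, every zero-mass image $\theta$ is the divergence of a field with $\|J\|_1\le2\|\theta\|$.

We treat both problems at once, writing $\beta=1-\alpha$ and dropping the subscript. Let $\langle\cdot\rangle_Q$ denote the average over a triangle $Q$, and define the cell problem
$$V_Q(J,\phi,z)=\inf\big\{\langle\mathcal G(J,\nabla\phi+z+\nabla\chi)\rangle_Q:\ \chi\text{ Lipschitz},\ \chi|_{\partial Q}=0\big\}.$$
It is convex in $z\in\mathbb R^2$. With $v_Q=\langle\nabla\phi\rangle_Q$, every constant vector $a$ satisfies

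$$V_Q(J+a,\phi,z)=V_Q(J,\phi,z+\alpha a^\perp)-\beta\,a\cdot(v_Q+z). \tag{3}$$

**Wavelets.** Fix periodized orthonormal tensor Daubechies wavelets $\psi_\lambda$ of class $C^2$, with at least three vanishing moments. Each index $\lambda$ has a level $|\lambda|\in\{0,\dots,L-1\}$ and a dyadic square $I_\lambda$ of side $2^{-|\lambda|}$. Integrating in one variable gives $\psi_\lambda=\operatorname{div}u_\lambda$. The field $u_\lambda$ is a periodized translate of $U(2^{|\lambda|}x)$, where $U$ is one of three compactly supported $C^2$ fields whose moments of order zero and one vanish.

Let $\Phi_n$ be the scaling function at scale $1/n$, normalized to have integral one. A zero-mass image expands as $\theta=\sum\theta_\lambda\psi^n_\lambda$, where $\psi^n_\lambda$ is the image with $\Phi_n*\psi_\lambda^n=\psi_\lambda$. The map $\theta\mapsto(\theta_\lambda/n)$ is the orthogonal discrete wavelet transform. Let $I_\lambda^*$ be a fixed dilate of $I_\lambda$ containing the supports of $u_\lambda$ and $\psi_\lambda^n$.

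**Proposition 2.1.** *Put $S[b]=(\sum b_\lambda^2\mathbf 1_{I_\lambda})^{1/2}$. Then:*

*(a) $|\{S[(\theta_\lambda)]>a\}|\le C\|\theta\|/a$ for all $a>0$.*

*(b) $\|\sum b_\lambda u_\lambda\|_j\le C\|S[b]\|_j$ for $j=1,2$.*

*(c) $\|\psi^n_\lambda\|\le C4^{-|\lambda|}$ and $\|\sum b_\lambda(\psi_\lambda^n-\psi_\lambda)\|\le C\|b\|_\infty$.*

## 3. Theoretical contributions

All proofs are in Appendix A.

### 3.1. Noise model

We start from the model of Lager et al.

**Assumption 3.1.** Each image is observed once, with independent noise. The noise is an i.i.d. Gaussian array minus its mean, scaled to have pixel variance $\sigma^2$.

Our main theorem holds in a wider model, which also covers photon noise.

**Assumption 3.2.** We observe three independent exposures $\theta+\varepsilon^{(i)}$, $i=0,1,2$, of $\theta=\mu-\nu$. The pixels $\varepsilon_x^{(i)}$ are independent and centered, and $\mathbb E\exp(|\varepsilon^{(i)}_x|/\sigma)\le2$.

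The first model reduces to the second with $\sigma$ multiplied by a constant. Subtract the two observations and add a suitable Gaussian constant to all pixels, so that the noise is i.i.d. with some variance $\sigma_1^2$. Draw three arrays with i.i.d. $\mathcal N(0,3\sigma_1^2)$ entries and subtract the average of the three from each. Adding them to the observation gives three independent exposures. Throughout, $\sigma$ is known.

### 3.2. The limits of denoising

**Proposition 3.3.** *Under Assumption 3.1, let $p\ge1$, $n\sigma\le1$ and $\delta\le1/4$. If (1) holds for all probability images, then $\Theta\ge c(n\sigma)^{1/p}$.*

**Proposition 3.4.** *Under Assumption 3.1, the following hold.*

*(a) For $p>1$ there are estimators $\hat\mu,\hat\nu$ such that $W_p(\hat\mu,\hat\nu)$ satisfies (1) with $\delta=0$ and $\Theta=C_p(n\sigma)^{1/p}$.*

*(b) If an estimator $\hat\theta$ of $\theta=\mu-\nu$ satisfies $\mathbb E\|\hat\theta-\theta\|\le\frac12\|\theta\|+\Theta$ for all images, then $\Theta\ge c\,n\sigma\sqrt{\log n}$. The noise floor of the distance $W_1$ between the noisy images obeys the same lower bound.*

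### 3.3. Measuring $W_1$ without denoising

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Under Assumption 3.1 or 3.2, for every $\delta\in(0,1)$ there is an estimator $\widehat W$ such that all images $\mu,\nu$ of equal mass satisfy*

$$\mathbb E\,|\widehat W-W_1(\mu,\nu)|\le\delta\,W_1(\mu,\nu)+C\Big(\frac{\log\log n}{\delta}\Big)^{C}n\sigma. \tag{4}$$

**Theorem 3.6.** *Let $\mu,\nu$ be probability densities on $[0,1]^2$ bounded by $D$, and let $\delta\in(0,1)$. Given $N\ge16$ independent samples from each, there is an estimator with*
$$\mathbb E\,|\widehat W-W_1(\mu,\nu)|\le\delta\,W_1(\mu,\nu)+C_D\Big(\frac{\log\log N}{\delta}\Big)^C\frac1{\sqrt N}.$$

Thus $O_D(r^{-2}(\log\log(1/r))^C)$ samples distinguish $W_1\le r$ from $W_1\ge1.01r$. Order $r^{-2}$ samples are needed just to distinguish $W_1=0$ from $W_1\ge r$.

### 3.4. The estimator

Rescale so that $n\sigma=1$. Let $h$ be a power of two comparable to a large constant times $\delta^{-1}\log^3L$. Set
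$$s=\lceil C_0\log L\rceil,\qquad m=h^{C_1},\qquad a_-=h^{C_2},$$
where the absolute integers $C_0,C_1,C_2$ are fixed in the proof. Let $a_+$ be the power of two in $[L^3,2L^3)$. If $a_->L$, output the norm of exposure 0 after subtracting its mean. Otherwise proceed as follows.

**The visible part.** Soft-threshold the coefficients of exposure 0 at level $s$, obtaining $\theta^\sharp$. Choose $J^\sharp$ with $\operatorname{div}J^\sharp=\theta^\sharp$ and $\|J^\sharp\|_1\le2\|\theta^\sharp\|$. Let $Y$ and $Y'$ be the coefficients of exposures 1 and 2 minus those of $\theta^\sharp$.

**Cells and bands.** Draw $t\in\mathbb T$ and $l_0\in\{1,\dots,m\}$ uniformly and independently. Put $l_k=l_0+km$ and $K=\lceil L/m\rceil$. Cut every square of the grid $t+2^{-l}\mathbb Z^2$ along the same diagonal to obtain the triangles of level $l$. These triangulations are nested. Let $\mathcal Q_k$ be the one of level $l_k$, and let $\mathsf E_k$ denote averaging over its cells.

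For $T\in\mathcal Q_k$ with $k<K$, let $\Lambda_T$ consist of the indices with
$$l_k+2s\le|\lambda|\le l_{k+1}-s,\qquad I^*_\lambda\subset T,\qquad\operatorname{dist}(I_\lambda^*,\partial T)\ge2^{-s-l_k}.$$
For $b\in\mathbb R^{\Lambda_T}$, define
$$u^0[b]=\sum b_\lambda u_\lambda,\qquad u[b]=\mathsf E_{k+1}u^0[b],\qquad|b|_T^2=\sum b_\lambda^2\,|I_\lambda|/|T|.$$

**The surrogate.** We construct fields $\hat u_{K-1},\dots,\hat u_0$, from fine scales to coarse ones. For $Q\in\mathcal Q_k$, write
$$F_Q(z)=V_Q\Big(J^\sharp+\sum_{i\ge k}\hat u_i,\,0,\,z\Big).$$
When we reach $T\in\mathcal Q_k$, the functions $F_Q$ of its children $Q\in\mathcal Q_{k+1}$ are already known. A *test* is a choice of:

- $\alpha\in\{0,1\}$ and a power of two $A\in[a_-,a_+)$, for which we put $r=A^\alpha$;
- $y\in L^{-2}\mathbb Z^2$, with $|y|\le2A$ if $\alpha=1$ and $|y|\le1-2/h$ if $\alpha=0$;
- $M=Ar^{-2}M'$, where $M'$ is symmetric, has entries in $h^{-1}\mathbb Z$, and satisfies $h^{-1}I\preceq M'\preceq h^3I$.

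A tilde denotes convolution in $z$ with a fixed smooth even probability density, rescaled to have support radius $r/h$. On each child $Q$, let $g$ be the projection of $\nabla\widetilde F_Q(y)$ onto the centered disc of radius $h^2A/r$. View $T$ as a subset of $\mathbb R^2$ and put
$$w^0[b]=\alpha\,u^0[b]^\perp+\nabla\varphi^0,\qquad q(b,b')=\langle Mw^0[b]\cdot w^0[b']\rangle_T,$$
where $\varphi^0$ vanishes at infinity and solves $\operatorname{div}(Mw^0[b]-\beta u^0[b])=0$ in $\mathbb R^2$. The vector $b$ *passes* the test if

$$|\langle g\cdot w^0[b-Y]\rangle_T|\le1/L,\qquad|q(b,b)-q(Y,Y')|\le1/L. \tag{5}$$

Here $Y$ and $Y'$ are restricted to $\Lambda_T$. Among the vectors with $\|b\|_\infty\le2s$ that pass every test, let $\hat c_T$ minimize $|b|_T$, with ties broken lexicographically. If there is none, set $\hat c_T=0$. Put $\hat u_k=u[\hat c_T]$ on $T$. The output is
$$\widehat W=\|\operatorname{div}\hat J\|,\qquad\hat J=J^\sharp+\sum_k\hat u_k.$$

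**Proof sketch.** We exchange the true signal for the surrogate one band at a time. The cell problems need not be smooth, so we mollify them in $z$. The same mollification can be carried from one band to the next, and so its cost does not accumulate over the bands. A Taylor expansion then leaves two main terms, which are the two statistics in (5). The remainders are summed by martingale estimates. With $\alpha=1$ this shows that $\widehat W$ is not too large. With $\alpha=0$ the same argument shows that it is not too small.

## 4. Conclusion and future work

The distance $W_p$ can be measured to a fixed relative accuracy once $W_p^p$ is large compared with $n\sigma$, up to a power of $\log\log n$ when $p=1$. For the earth mover's distance this threshold lies below the threshold for reconstruction.

We do not know whether the power of $\log\log n$ can be removed, or whether the same floor is attainable without the term $\delta W_1$. The result is also purely statistical. Our constants are large and we make no claim about running time, so a practical estimator remains to be found.

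## A. Proofs

The symbol $\lesssim$ hides an absolute constant. In analyzing the surrogate, $h$ is large and $s\le h\le m\le a_-\le L$. We write $P$ for a quantity bounded by $h^C$, which may change from line to line. The exponents in $P$ and in $L^C$ never depend on $C_0,C_1,C_2$. We take $C_0$ so large that every expression $L^Ce^{-cs}$ below is at most $L^{-3}$.

### A.1. Proofs of the propositions

**Proof of Proposition 2.1.** Write $\theta=\operatorname{div}J$ with $\|J\|_1\le2\|\theta\|$. Then $\theta_\lambda=-\int(\Phi_n*J)\cdot\nabla\psi_\lambda$, and the $\nabla\psi_\lambda$ are $L^1$-normalized $C^1$ bumps of mean zero. So (a) is the weak $(1,1)$ inequality for a Littlewood–Paley square function (Stein, 1970, Chapter II). Part (b) is the synthesis inequality for smooth, compactly supported, mean-zero atoms (Frazier and Jawerth, 1990).

For (c), let $l=|\lambda|$. The image $\psi^n_\lambda$ has Euclidean norm $1/n$ and $O(n^24^{-l})$ nonzero pixels, so its total variation is $O(2^{-l})$. It has zero mass and diameter $O(2^{-l})$, which gives the first bound. Convolution with $\Phi_n$ changes a 1-Lipschitz function by $O(1/n)$, so $\|\psi_\lambda^n-\psi_\lambda\|\lesssim2^{-l}/n$. Sum over the $3\cdot4^l$ indices of each level. ∎

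**Proof of Proposition 3.3.** Let $\nu,\nu'$ be uniform on two squares of $n^2/16$ pixels at distance at least $1/4$. Put $\mu=(1-a)\nu+a\nu'$ with $a=n\sigma/6$. Then $D:=W_p(\mu,\nu)\ge a^{1/p}/4$, while the Euclidean norm of $\mu-\nu$ is at most $\sigma$. By Pinsker's inequality, the observations under $(\mu,\nu)$ and $(\nu,\nu)$ are within total variation $1/2$. The two risks therefore sum to at least $D/2$. Hence $2\Theta+D/4\ge D/2$. ∎

**Proof of Proposition 3.4.** (a) Put $\|\theta\|_{(p)}=\sum_{l=1}^L2^{-pl}\sum_I|\theta(I)|$, where $I$ ranges over the dyadic squares of level $l$. For probability images, $W_p^p(\mu,\mu')\le C_p\|\mu-\mu'\|_{(p)}$ (Weed and Bach, 2019, Proposition 1). Let $\hat\mu$ be a probability image nearest to $\mu+\varepsilon$ in this norm. Then
$$\mathbb E\|\hat\mu-\mu\|_{(p)}\le2\,\mathbb E\|\varepsilon\|_{(p)}\le2n\sigma\sum_l2^{(1-p)l}.$$
Treat $\nu$ in the same way and use the triangle inequality.

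(b) Let $\varepsilon$ be the difference of the two noises. Its wavelet coefficients are i.i.d. Gaussian with standard deviation at least $n\sigma$. At each point its square function exceeds $cn\sigma\sqrt L$ with probability at least $1/2$. Proposition 2.1(a) gives $\mathbb E\|\varepsilon\|\gtrsim n\sigma\sqrt L$, and taking $\mu=\nu$ proves the second claim.

Now let $\theta$ be an independent copy of $\varepsilon$, and set $\mu=-\nu=\theta/2$. Given the data, $\theta$ is distributed as a translate of $\varepsilon/\sqrt2$. Symmetry and convexity give $\mathbb E\|\hat\theta-\theta\|\ge\mathbb E\|\varepsilon\|/\sqrt2$. Hence $\Theta\ge(2^{-1/2}-2^{-1})\mathbb E\|\varepsilon\|$. ∎

The proof of Theorem 3.5 needs five more propositions. The first replaces $w^0$ by a field that is constant on the children of a cell.

**Proposition A.1.** *Fix $T\in\mathcal Q_k$ and a test. There is a Lipschitz function $\varphi[b]$, linear in $b$, which vanishes on $\partial T$ and is affine on each child. With $w[b]=\alpha u[b]^\perp+\nabla\varphi[b]$, it satisfies:*

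*(a) $\langle|w^0[b]|^2\rangle_T^{1/2}\le P\frac rA|b|_T$ and $\|w^0[b]\|_\infty\le Pm\frac rA\|b\|_\infty$.*

*(b) $\|w[b]-w^0[b]\|_{L^\infty(T)}\le P2^{-s}\frac rA\|b\|_\infty$.*

*(c) For every Lipschitz $\chi$,*
$$|\langle(Mw[b]-\beta u[b])\cdot\nabla\chi\rangle_T|\le L^C2^{-s}\|b\|_\infty\langle|\nabla\chi|\rangle_T.$$

*Proof.* The first bound is the elliptic energy estimate combined with Proposition 2.1(b). For the rest, normalize $\|b\|_\infty=1$.

Consider one atom $u_\lambda$ with scale $\varrho=2^{-|\lambda|}$ and center $x_\lambda$. Its potential $\varphi^0_\lambda$ is a convolution with the gradient of the fundamental solution of $\operatorname{div}M'\nabla$. Smoothness and the vanishing moments give
$$|D^j\varphi^0_\lambda(x)|\le P\tfrac rA\,\varrho^{1-j}(1+|x-x_\lambda|/\varrho)^{-3-j},\qquad j=0,1,2.$$
Summing over at most $m$ levels completes (a). Since $\varrho\ge2^{s-l_{k+1}}$, we also get
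$$|D^2\varphi^0|\le P\tfrac rA2^{l_{k+1}-s},\qquad|u[b]-u^0[b]|\lesssim2^{-s}.$$

Put $d_0=2^{-s-l_k-1}$. Within distance $d_0$ of $\partial T$, one level contributes at most $P\frac rA\varrho^{1-j}(\varrho/d_0)^{1+j}$ to $|D^j\varphi^0|$, and $\varrho/d_0\le2^{1-s}$. Multiply $\varphi^0$ by a smooth cutoff that vanishes near $\partial T$ and equals one at distance at least $d_0$ from it. This changes the gradient by at most $P\frac rA4^{-s}$ and preserves the Hessian bound. Let $\varphi[b]$ be the piecewise affine interpolant on $\mathcal Q_{k+1}$. Then (b) holds.

For one atom, the divergence-free field $Mw^0-\beta u^0$ has a stream function bounded by $P\varrho(1+|x-x_\lambda|/\varrho)^{-3}$. Apply the same cutoff to the sum of these stream functions. We obtain a divergence-free field, compactly supported in $T$, that is uniformly within $L^C2^{-s}$ of $Mw[b]-\beta u[b]$. It is orthogonal to $\nabla\chi$, which proves (c). ∎

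Let $\xi^0_\lambda$ be the noise coefficients of exposure 0. Write
$$\theta_\lambda-\theta_\lambda^\sharp=c_\lambda+e_\lambda,\qquad c_\lambda=(\theta_\lambda-\theta^\sharp_\lambda)\mathbf 1_{\{|\xi_\lambda^0|\le s\}}.$$
The definition of soft thresholding and Bernstein's inequality give

$$|c_\lambda|\le\min(|\theta_\lambda|,2s),\qquad\mathbb Ee_\lambda^2\lesssim e^{-cs}. \tag{6}$$

Let $c_T$ be the restriction of $(c_\lambda)$ to $\Lambda_T$. Call $T$ *faulty* if $c_T$ fails some test.

**Proposition A.2.** *Given $(t,l_0)$, each cell is faulty with probability at most $L^{-3}$.*

*Proof.* There are at most $L^C$ tests. By Markov's inequality it suffices to bound the expectation of each expression in (5), at $b=c_T$, by $L^Ce^{-cs}$.

Write $Y=c_T+e+\xi$ and $Y'=c_T+e+\xi'$. Given exposure 0, the vectors $\xi,\xi'$ are independent and centered, with covariance at most $CI$. We have $\sum_{\Lambda_T}|I_\lambda|\le3m|T|$ and $|I_\lambda|\lesssim2^{-4s}|T|$. Hence $\mathbb E|\xi|_T^2\lesssim m$ and $\mathbb E|e|_T^2\lesssim me^{-cs}$. Moreover, every fixed linear form $\mathcal L$ with $|\mathcal L(b)|\le|b|_T$ satisfies

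$$\mathbb E\,\mathcal L(\xi)^2\lesssim2^{-4s}, \tag{7}$$

and likewise for $\xi'$. The quadratic statistic is now bounded using Proposition A.1(a) and
$$q(Y,Y')-q(c_T,c_T)=q(Y,e)+q(e,c_T)+q(Y,\xi')+q(\xi,c_T).$$

In the linear statistic $|g|\le L^C$, so the contribution of $e$ is small. Condition on exposure 0. By (7), the contribution of $\mathbb Eg$ paired with $w^0[\xi]$ is small too.

It remains to treat $g'=g-\mathbb Eg$. By induction on the construction, its value $g'_Q$ on a child $Q$ depends only on the pixels of exposures 1 and 2 inside $Q$. Let $\xi^Q$ be the contribution of the pixels in $Q$ to $\xi$, and put $\Xi_{QQ'}=4^{-m}\langle w^0[\xi^{Q'}]\rangle_Q$. Then
$$\langle g'\cdot w^0[\xi]\rangle_T=\sum_{Q,Q'}g'_Q\cdot\Xi_{QQ'}.$$
Two off-diagonal terms are uncorrelated unless they involve the same unordered pair of cells. The off-diagonal sum therefore has second moment at most
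$$L^C\sum_{Q,Q'}\mathbb E|\Xi_{QQ'}|^2\le L^C4^{-m}\sum_{Q'}\mathbb E|\xi^{Q'}|_T^2\le L^C4^{-m}.$$
The diagonal sum is at most $L^C4^{-m}\sum_Q\|\xi^Q\|_\infty$. There are $4^m$ children, and
$$4^{-m}\sum_Q\mathbb E\|\xi^Q\|_\infty^2\lesssim4^{-m}\,\#\Lambda_T\lesssim4^{-s}.$$
Cauchy–Schwarz finishes the proof. ∎

For a triangle $Q$ of side $\ell$, let $\eta^\infty_Q(\phi)$ be $\ell^{-1}$ times the distance from $\phi$ to the affine functions in $L^\infty(\partial Q)$. Define $\eta^1_Q\le\eta_Q^\infty$ in the same way with the normalized $L^1(\partial Q)$ norm. By the divergence theorem, requiring the affine function to have slope $v_Q$ changes these quantities by at most a constant factor.

**Proposition A.3.** *Let $\Delta=|V_Q(J,\phi,z)-V_Q(J,0,v_Q+z)|$.*

*(a) If $\alpha=1$, then $\Delta\lesssim\eta_Q^1(\phi)$.*

*(b) If $\alpha=0$, $|\nabla\phi|\le1-3/h$ and $|z|\le2/h$, then*
$$\Delta\lesssim\Big\langle|J|\min\Big(1,\frac{h\ell\,\eta^\infty_Q(\phi)}{\operatorname{dist}(\cdot,\partial Q)}\Big)\Big\rangle_Q.$$

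*Proof.* (a) Multiply the difference of the two boundary data by a cutoff supported in a thin boundary layer. As the layer shrinks, the integral of the norm of its gradient tends to the $L^1(\partial Q)$ norm of that difference. Since $\mathcal G_1$ is 1-Lipschitz, the claim follows.

(b) The two boundary data $b,b'$ are $(1-1/h)$-Lipschitz. After adding a constant, $\eta:=\|b'-b\|_{L^\infty(\partial Q)}\lesssim\ell\eta_Q^\infty(\phi)$, and we may assume $\eta>0$. Let $f$ be 1-Lipschitz with trace $b$. Put $\vartheta=\min(1,h\eta/\operatorname{dist}(\cdot,\partial Q))$ and
$$\chi(x)=\inf\Big\{(b'-b)(x')+\int_\Gamma\vartheta\,(|d\Gamma|-df)\Big\},$$
over polygonal paths $\Gamma\subset Q$ from a point $x'\in\partial Q$ to $x$. The measure $|d\Gamma|-df$ is nonnegative.

Suppose $x\in\partial Q$ and $\Gamma$ has length $\ell'$. Along $\Gamma$ we have $\vartheta\ge\min(1,2h\eta/\ell')$. The measure has total mass $\ell'-b(x)+b(x')\ge\ell'/h$.

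- If $\ell'\le2h\eta$, the expression in braces equals $b'(x')+\ell'-b(x)\ge(b'-b)(x)$.
- Otherwise it is at least $-\eta+2\eta\ge(b'-b)(x)$.

The trivial path gives equality, so $\chi=b'-b$ on $\partial Q$.

Extending paths by short segments shows that $\chi$ is Lipschitz and that $|\nabla\chi+\vartheta\nabla f|\le\vartheta$ almost everywhere. Hence $|\nabla\chi|\le2\vartheta$ and $|\nabla(f+\chi)|\le(1-\vartheta)+\vartheta=1$. So $f+\chi$ is admissible for $b'$, and its cost differs from that of $f$ by at most $2\langle|J|\vartheta\rangle_Q$. Now exchange $b$ and $b'$. ∎

The next proposition is a boundary version of the estimates of Dorronsoro (1985). Write $\eta_l(x)$ for $\eta_Q$, where $Q$ is the triangle of level $l$ containing $x$. For a periodic function $Z\ge0$, let $Z_l^*(x)$ be the supremum of its averages over open discs that contain $x$ and have radius at least $2^{-l}$. This function varies by a bounded factor over distances $O(2^{-l})$. Put $Z^*=\sup_lZ_l^*$.

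**Proposition A.4.** *Let $Z\ge0$ be integrable and let $\phi$ be Lipschitz with periodic gradient, neither depending on $t$. Let $a>0$.*

*(a) $\sum_l\mathbb E_t\int\eta_l^\infty(\phi)^2\lesssim\|\nabla\phi\|_2^2$.*

*(b) If $|\nabla\phi|\le1$, then $\sum_l\mathbb E_t\int_{\{Z_l^*>a\}}\eta_l^\infty(\phi)^2\lesssim\|Z\|_1/a$.*

*(c) If $|\nabla\phi|\le Z$, there is a decomposition $\phi=\phi'+\phi''$, independent of $t$, with*
$$\sum_l\mathbb E_t\int_{\{Z_l^*\le a\}}\big(a^{-1}\eta_l^1(\phi')^2+\eta_l^1(\phi'')\big)\lesssim\|Z\|_1.$$

*Proof.* The seminorms ignore linear functions, so we may take $\phi$ periodic. In (c) the slope removed is at most $\|Z\|_1\le\inf Z^*$, which affects only constants.

(a) Let $\phi_i$ be the smooth Littlewood–Paley pieces of $\phi$. For $i\le l$, use $\eta^\infty_Q(\phi_i)^2\lesssim4^{-l}\langle|D^2\phi_i|^2\rangle_Q$. For $i>l$, use on each side $E$ the bound
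$$\sup_E|\phi_i|^2\lesssim2^l\int_E|\phi_i|^2+\int_E|\phi_i||\nabla\phi_i|,$$
and average over $t$. In both cases $\mathbb E_t\int\eta_l^\infty(\phi_i)^2\lesssim2^{-|i-l|}\|\nabla\phi_i\|_2^2$. The triangle inequality and Young's convolution inequality give (a).

(b) If $a\le C\|Z\|_1$, use (a). Otherwise every disc on which $Z$ has average above $a$ is small. Vitali's lemma selects disjoint such discs $D_i$, of radii $r_i$, with $\sum r_i^2\lesssim\|Z\|_1/a$. Whenever $Z_l^*(x)>a$, there is an $i$ with $x\in5D_i$ and $2^{-l}\le2r_i$. The triangle at $x$ then lies in $8D_i$. Subtract a constant from $\phi$, cut it off outside $9D_i$, and apply (a). The contribution of $D_i$ is $O(r_i^2)$.

(c) We use Lipschitz truncation (Acerbi and Fusco, 1984). Let $\mathcal F=\{Z^*\le C'a\}$, with $C'$ a large constant. If $Z_l^*(x)\le a$, the weak maximal inequality on the disc of radius $3\cdot2^{-l}$ about $x$ shows that $\operatorname{dist}(x,\mathcal F)\le2^{-l}$. In particular we may assume $\mathcal F\ne\emptyset$.

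The restriction of $\phi$ to $\mathcal F$ is $O(a)$-Lipschitz. Let $\phi'$ be an $O(a)$-Lipschitz extension and put $\phi''=\phi-\phi'$. Since $|\mathcal F^c|\lesssim\|Z\|_1/a$, we have $\|\nabla\phi'\|_2^2\lesssim a\|Z\|_1$. So (a) handles $\phi'$.

On a Whitney square of $\mathcal F^c$ of side $\varrho$, comparison with a nearest point of $\mathcal F$ shows that the average of $|\phi''|$ is $O(a\varrho)$. Hence $\int_{\mathcal F^c}|\phi''|/\operatorname{dist}(\cdot,\mathcal F)\lesssim\|Z\|_1$. Averaging over $t$ gives
$$\sum_l\mathbb E_t\int_{\{Z_l^*\le a\}}\eta_l^1(\phi'')\lesssim\sum_l2^l\int_{\{\operatorname{dist}(\cdot,\mathcal F)\le3\cdot2^{-l}\}}|\phi''|\lesssim\|Z\|_1.\qquad∎$$

**Proposition A.5.** *Let $\bar Z_k=\mathsf E_kZ'$ with $Z'\ge0$, and let $(N_k)$ be a real submartingale on $\mathbb T$ with $|N_k|\le\bar Z_k$. Then for every $a>0$,*
$$\sum_k\int_{\{\max(\bar Z_k,\bar Z_{k+1})\le a\}}|N_{k+1}-N_k|^2\lesssim a\|Z'\|_1.$$

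*Proof.* Writing $N=(N+\bar Z)-\bar Z$, it suffices to treat submartingales with $0\le N\le2\bar Z$. Let $f(x)=x^2$ on $[0,2a]$, continued by its tangent line. The quantity $f(N_{k+1})-f(N_k)-f'(N_k)(N_{k+1}-N_k)$ is nonnegative, and it equals $|N_{k+1}-N_k|^2$ on the indicated set. Integrate and sum, using $f'\ge0$ and $f(x)\le4ax$. ∎

### A.2. Proofs of the theorems

**Proof of Theorem 3.5.** If $a_->L$, Proposition 2.1(c) bounds the expected error by $CL\le Ca_-$, which gives (4). Assume $a_-\le L$ and put
$$R=(\|\theta\|+a_-)\log^3L.$$
We will show that $\mathbb E|\widehat W-\|\theta\||\lesssim R/h$. By the choice of $h$, this implies (4). We always take $m\ge h^3$ and $a_-\ge smh$.

**Step 1: Reduction to a comparison of flows.** Let $S=S[c]$ and $J^\circ=J^\sharp+\sum_\lambda c_\lambda u_\lambda$. Since $S\le4s\sqrt L$, (6) and Proposition 2.1 give
$$\|S\|_1\lesssim1+\|\theta\|\log L,\qquad\mathbb E\|\operatorname{div}J^\circ-\theta\|\lesssim s,$$
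$$\mathbb E(\|J^\sharp\|_1+\|J^\circ\|_1)\lesssim s+\|\theta\|\log L.$$

Put $u_k=u[c_T]$ on $T\in\mathcal Q_k$, and $J=J^\sharp+\sum_ku_k$. An index of level above $m$ belongs to no $\Lambda_T$ with probability $O(s/m+2^{-s})$. Proposition 2.1(b), Jensen's inequality and the bound on $u-u^0$ in the proof of Proposition A.1 give
$$\mathbb E\|J-J^\circ\|_1\lesssim sm+(s/m+2^{-s})^{1/2}\,\mathbb E\|S\|_1+Ks2^{-s}\lesssim R/h.$$

Fix $\alpha$. If $\alpha=1$, let $\phi$ attain $\mathcal E_1(J^\circ)$ to within 1. If $\alpha=0$, let $\phi$ be $1-3/h$ times a minimizer for $\mathcal E_0(J^\circ)$. In both cases $\phi$ is independent of $(t,l_0)$, and
$$\int\mathcal G(J,\nabla\phi)\le\mathcal E(J^\circ)+1+3\|J^\circ\|_1/h+\|J-J^\circ\|_1.$$
By (2), it suffices to prove for both values of $\alpha$ that

$$\mathbb E\Big[\mathcal E(\hat J)-\int\mathcal G(J,\nabla\phi)\Big]_+\lesssim R/h. \tag{8}$$

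**Step 2: Local amplitudes.** Let $Z=a_-+S+|\nabla\phi|$, which is independent of $(t,l_0)$. Put $B_k=\min(a_+,Z^*_{l_k})$, and put $\zeta_k=|c_T|_T$ on $T\in\mathcal Q_k$.

Let $S_l$ be the square function of the coefficients $c_\lambda$ with $|\lambda|\le l$. It is constant on dyadic squares of level $l$, so $S_{l_{k+1}}\le S_{l_k}+4s\sqrt m\lesssim B_k$. Since $B_k$ varies by a bounded factor on each $T$,

$$\sum_k\int\frac{\zeta_k^2}{B_k}\lesssim\sum_k\int\frac{S_{l_{k+1}}^2-S_{l_k}^2}{S_{l_{k+1}}}\le2\|S\|_1. \tag{9}$$

The weak maximal inequality gives $\int B_K\lesssim\|Z\|_1\log L$. By Cauchy–Schwarz, $\int(\sum_k\zeta_k^2)^{1/2}\lesssim\|Z\|_1\log L$.

For fixed data, $U_k=\sum_{i<k}u_i$ and $\hat U_k=\sum_{i<k}\hat u_i$ are martingales on $\mathbb T$. We have $\mathsf E_k|u_k|^2\lesssim\zeta_k^2$. By the minimality of $\hat c_T$, the same holds for $\hat u_k$ outside faulty cells. Everywhere, $|u_k|+|\hat u_k|\lesssim sm\le L$.

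The $L^1$ norm of a martingale's maximal function is at most a constant times that of its conditional square function (Burkholder and Gundy, 1970). Using Proposition A.2 for the faulty cells, we conclude that
$$Z'=Z+|J^\sharp|+2\max_k(|U_k|+|\hat U_k|)$$
satisfies $\mathbb E\mathsf R\lesssim R$, where $\mathsf R=\|Z'\|_1\log L$.

Let $\bar Z_k=\mathsf E_kZ'$ and $A_{-1}=0$. For $Q\in\mathcal Q_k$ and $k\le K+1$, let $A_k$ on $Q$ be the least power of two that is at least
$$\max\Big(A_{k-1},\ \bar Z_k,\ \sup_QZ^*_{l_k}\Big),$$
capped at $a_+$. Then $A_k\ge B_k\ge a_-$, and the nondecreasing sequence $(A_k)$ takes $O(\log L)$ values. The weak inequalities of Doob and Hardy–Littlewood give

$$\int A_{K+1}+\sum_k\int_{\{A_{k+1}>A_k\}}(Z'+A_{k+1})\lesssim\mathsf R. \tag{10}$$

Call $T\in\mathcal Q_k$ *good* if it is not faulty and $A_k<a_+$ on $T$. Call a child of a good cell *regular* if $A_{k+1}=A_k$ on it, and let $\Omega_k$ be the union of these children. In a good cell we write $A=A_k$ and $r=A^\alpha$, and we mollify at radius $r/h$.

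For a good cell or one of its regular children,

$$|D^j\widetilde F|\lesssim h^jA/r^j,\qquad j=1,2,3. \tag{11}$$

For $\alpha=1$ this holds everywhere, because $F$ is 1-Lipschitz. For $\alpha=0$ it holds on $|z|\le1-2/h$, because $|F|\le A$ on the unit disc.

**Step 3: The total variation of the cell problems across scales.** Put $y_k=\mathsf E_k\nabla\phi+\alpha U_k^\perp$. Write $y_T$ and $y_Q$ for the values of $y_k$ on a good cell $T\in\mathcal Q_k$ and of $y_{k+1}$ on its child $Q$. On $Q$ define
$$\gamma=|y_Q-y_T|/r,\qquad\tau=\frac{r^2}A\,\big|D^2\widetilde F_Q(y_T)-D^2\widetilde F_T(y_T)\big|.$$
We claim that

$$\sum_k\int_{\Omega_k}A\gamma^2\lesssim\mathsf R,\qquad\sum_k\int_{\Omega_k}A\tau^2\le P\mathsf R. \tag{12}$$

For $\alpha=1$, apply Proposition A.5 to the components of $y_k$, once for each value of $A$. For $\alpha=0$, the martingale $y_k$ is bounded by one, so $\mathsf E_i\sum_{k\ge i}|y_{k+1}-y_k|^2\le1$. Summation by parts then bounds the first sum by $\int A_K$.

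For the second sum, put $H_Q(z)=V_Q(\hat J,0,z)$. By (3), for $Q\in\mathcal Q_k$,
$$H_Q(z)=F_Q(z+\alpha\hat U_k^\perp)-\beta\hat U_k\cdot z.$$
Let $\mathcal D$ be the centered disc of radius $2A$ if $\alpha=1$, and of radius 1 if $\alpha=0$. It contains the disc of radius $r/h$ about $y_T-\alpha\hat U_k^\perp$. By (11), on a regular child,
$$A\tau\le P\Big(|\hat u_k|+\frac1{|\mathcal D|}\int_{\mathcal D}|H_Q(z)-H_T(z)|\,dz\Big).$$
The first term is controlled by (9). For the second, gluing competitors gives $H_T(z)\le\langle H_Q(z)\rangle_T$. So for each fixed $z\in\mathcal D$, the values $H_Q(z)-\alpha|z|$, $Q\in\mathcal Q_k$, form a submartingale bounded in absolute value by $\bar Z_k$. Apply Proposition A.5, average over $z$, and sum over the values of $A$. This proves (12).

**Step 4: Exchanging one band.** Let $J_k=J^\sharp+U_k+\sum_{i\ge k}\hat u_i$. Then $J_0=\hat J$, $J_K=J$ and $|J_k|\le Z'$. For $Q\in\mathcal Q_k$, put $X_Q(z)=V_Q(J_k,\phi,z)$.

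Fix a good cell $T\in\mathcal Q_k$ and let $M_0=D^2\widetilde F_T(y_T)\succeq0$. By (11) and rounding, there is a test $(\alpha,A,y,M)$ with
$$|y-y_T|\le L^{-2},\qquad0\preceq M-M_0\preceq\frac{4A}{hr^2}I.$$
For this test put $d=\hat u_k-u_k$, $w=w[\hat c_T-c_T]$ and $\omega=|w|/r$. Proposition A.1, the inequality $|\hat c_T|_T\le|c_T|_T$ and (9) give

$$\omega\le\frac{Psm}{A}\le\omega_0:=\frac{Psm}{a_-},\qquad\sum_k\int_{\Omega_k}A\omega^2\le\sum_k\int_{\Omega_k}\frac{A^2\omega^2}{B_k}\le P\mathsf R. \tag{13}$$

Our choice of $C_2$ will ensure that $\omega_0\le1/h$.

Use $\varphi[\hat c_T-c_T]$ as a competitor on $T$, and then optimize separately inside each child. Since $J_k=J_{k+1}+d$, (3) gives
$$X_T(z)\le\big\langle X_Q(z+w)-\beta d\cdot(v_Q+z+w)\big\rangle_T.$$
The field $w$ does not depend on $z$. We may therefore average in $z$:

$$\widetilde X_T(0)\le\big\langle\widetilde X_Q(w)-\beta d\cdot(v_Q+w)\big\rangle_T. \tag{14}$$

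Let $\Delta$ on $Q$ be the supremum over $|z|\le2r/h$ of $|X_Q(z)-V_Q(J_{k+1},0,v_Q+z)|$. We claim that

$$\widetilde X_Q(w)-\widetilde X_Q(0)\le\big(g+M(y_Q-y_T)-\beta U_{k+1}\big)\cdot w+\tfrac12Mw\cdot w+\mathrm{err}, \tag{15}$$

where

$$\mathrm{err}=\begin{cases}P\Delta\omega+2A\gamma^2/h+P\omega_0A(\gamma^2+\omega^2+\tau^2)+1/L,&Q\text{ regular},\\ P\omega_0(\bar Z_{k+1}+A),&\text{otherwise.}\end{cases} \tag{16}$$

Suppose first that $Q$ is not regular. The function $X_Q$ is 1-Lipschitz if $\alpha=1$, and it is bounded by $\bar Z_{k+1}$ on $|z|\le2/h$ if $\alpha=0$. Also $|g|\le h^2A/r$ and $A\gamma+|U_{k+1}|\lesssim\bar Z_{k+1}+A$. So every other term in (15) has absolute value at most $P\omega(\bar Z_{k+1}+A)$.

Now let $Q$ be regular. By (3),
$$V_Q(J_{k+1},0,v_Q+z)=F_Q(y_Q+z)-\beta U_{k+1}\cdot(v_Q+z).$$
The left side of (15) is thus within $P\Delta\omega$ of
$$\widetilde F_Q(y_Q+w)-\widetilde F_Q(y_Q)-\beta U_{k+1}\cdot w.$$
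Put $v=y_Q-y_T$ and expand $\nabla\widetilde F_Q$ about $y_T$ along the segment from $y_Q$ to $y_Q+w$. By (11),
$$\begin{aligned}\widetilde F_Q(y_Q+w)-\widetilde F_Q(y_Q)\le{}&\nabla\widetilde F_Q(y_T)\cdot w+M_0v\cdot w+\tfrac12M_0w\cdot w\\&+A\omega\tau(\gamma+\omega)+PA\omega(\gamma+\omega)^2.\end{aligned}$$
By (11) again, $g=\nabla\widetilde F_Q(y)$ on $Q$. Replacing $\nabla\widetilde F_Q(y_T)$ by $g$ costs at most $Psm/L^2\le1/L$. Completing the square shows that replacing $M_0$ by $M$ costs at most $\frac12(M-M_0)v\cdot v\le2A\gamma^2/h$. This proves (15).

Insert (15) into (14). Apart from $\widetilde X_Q(0)$ and $\mathrm{err}$, the terms that remain are
$$\mathcal M=\big\langle(g+M(y_Q-y_T)-\beta U_{k+1})\cdot w+\tfrac12Mw\cdot w-\beta d\cdot(v_Q+w)\big\rangle_T.$$
Write $w'=w[c_T]$, and let $\simeq$ denote equality up to $O(1/L)$. The field $Mw-\beta d$ is constant on children. Proposition A.1(c) with $\chi(x)=\phi(x)-v_T\cdot x$ therefore gives
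$$\langle(Mw-\beta d)\cdot(v_Q-v_T)\rangle_T\simeq0.$$

- If $\alpha=1$, then $y_Q-y_T=v_Q-v_T+w'-\nabla\varphi[c_T]$. Proposition A.1(c) gives $\langle Mw\cdot\nabla\varphi[c_T]\rangle_T\simeq0$.
- If $\alpha=0$, then $\langle w\rangle_T=\langle d\rangle_T=0$ and $w$ is a gradient. Proposition A.1(c) gives $\langle u_k\cdot w\rangle_T\simeq\langle Mw'\cdot w\rangle_T$ and $\langle d\cdot w\rangle_T\simeq\langle Mw\cdot w\rangle_T$.

In both cases, using Proposition A.1(b),
$$\begin{aligned}\mathcal M&\simeq\langle g\cdot w\rangle_T+(\alpha-\beta)\big\langle Mw'\cdot w+\tfrac12Mw\cdot w\big\rangle_T\\&\simeq\langle g\cdot w^0[\hat c_T-c_T]\rangle_T+\tfrac{\alpha-\beta}2\big(q(\hat c_T,\hat c_T)-q(c_T,c_T)\big).\end{aligned}$$
Both $c_T$ and $\hat c_T$ pass the test (5), so $\mathcal M\simeq0$. For every good cell we have proved

$$\widetilde X_T(0)\le\langle\widetilde X_Q(0)+\mathrm{err}\rangle_T+C/L. \tag{17}$$

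**Step 5: Summing the errors.** We first show that

$$\mathbb E\sum_k\int_{\Omega_k}\Delta\omega\le P\big(m^{-1/2}+\omega_0\big)R. \tag{18}$$

Each level $l$ equals some $l_{k+1}$ with probability at most $1/m$, independently of $t$, $Z$ and $\phi$.

Let $\alpha=1$. On $\Omega_k\cap\{A=a\}$ we have $Z^*_{l_{k+1}}\le a$. By Proposition A.3(a),
$$\Delta\lesssim\eta^1_{l_{k+1}}(\phi')+\eta^1_{l_{k+1}}(\phi''),$$
with the decomposition of Proposition A.4(c) for this value of $a$. Summing that proposition over the $O(\log L)$ values gives
$$\mathbb E\sum_k\int_{\Omega_k}\big(A^{-1}\eta^1_{l_{k+1}}(\phi')^2+\eta^1_{l_{k+1}}(\phi'')\big)\lesssim R/m.$$
Cauchy–Schwarz and (13) yield (18).

Let $\alpha=0$. The minimum in Proposition A.3(b) is at most
$$\min\Big(1,\frac{h\eta_Q^\infty(\phi)+2^{-s}}{\operatorname{dist}(\cdot,\partial Q)/\ell+2^{-s}}\Big).$$
This function varies by a bounded factor on each cell of $\mathcal Q_{k+2}$. Its average over $Q$ is $O(s(h\eta_Q^\infty(\phi)+2^{-s}))$. Wherever $A_{k+2}=A$ we have $\bar Z_{k+2}\le A$. Hence on a regular child,
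$$\Delta\le PA\big(\eta_Q^\infty(\phi)+2^{-s}\big)+C\big\langle Z'\mathbf 1_{\{A_{k+2}>A_{k+1}\}}\big\rangle_Q.$$
By (10), the terms not involving $\eta^\infty_Q$ contribute at most $P\omega_0R$ to (18). Integrate Proposition A.4(b) over $a\in(a_-,a_+)$, and use Proposition A.4(a) for $a\le a_-$. Since $B_k\le B_{k+1}$, this gives
$$\mathbb E\sum_k\int B_k\,\eta^\infty_{l_{k+1}}(\phi)^2\lesssim R/m.$$
Cauchy–Schwarz and the last bound in (13) again yield (18).

Combining (10), (12), (13), (16) and (18), we obtain
$$\mathbb E\sum_k\int_{\text{good cells}}\mathrm{err}\lesssim R/h+P\big(m^{-1/2}+\omega_0\big)R+1.$$
Choose $C_1$ so that $Pm^{-1/2}\le1/h$. Then choose $C_2$ so that $P\omega_0\le1/h$. The right side is now $O(R/h)$.

**Step 6: Telescoping.** Let
$$\Psi_k=\sum_{Q\in\mathcal Q_k}|Q|\,\widetilde X_Q(0),$$
where each cell is now mollified at its own radius $A_k^\alpha/h$. Gluing and convexity give $\mathcal E(\hat J)\le\Psi_0$. The competitor $\chi=0$ gives
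$$\Psi_K\le\int\mathcal G(J,\nabla\phi)+h^{-1}\int A_K.$$

To compare $\Psi_k$ with $\Psi_{k+1}$, use (17) on good cells. On any other cell, $\mathcal G$ is 1-Lipschitz in its first argument, so
$$\widetilde X_T(0)\le\langle\widetilde X_Q(0)\rangle_T+Csm.$$
By Proposition A.2 and (10), the expected total cost of these cells is at most
$$CKsm\,(L^{-3}+R/a_+)\lesssim R/L\le R/h.$$

Finally, on each child we change the mollification radius from its parent's to its own. This costs nothing if $\alpha=0$. If $\alpha=1$, it costs at most $2h^{-1}A_{k+1}\mathbf 1_{\{A_{k+1}>A_k\}}$, which sums to $O(\mathsf R/h)$ by (10).

Adding these nonnegative errors to those of Step 5 proves (8), and hence the theorem. ∎

**Proof of Theorem 3.6.** Shrink the square by a factor of two, so that it embeds isometrically in $\mathbb T$. Choose a power of two $n\ge16$ comparable to $\sqrt N$. Binning the measures on $G_n$ changes their distance by $O(1/n)$.

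For each measure, draw three independent Poisson numbers of mean $N/6$ and take disjoint subsamples of those sizes. This is possible except on an event of probability $O(e^{-cN})$. Up to that event, the pixel counts are independent Poisson variables with means $O(D)$. After division by $N/6$, their differences satisfy Assumption 3.2 with $\sigma=C_D/N$. Apply Theorem 3.5 and truncate the output to $[0,1]$, so that the exceptional event contributes $O(e^{-cN})$. Since $n\sigma\lesssim C_D/\sqrt N$, undoing the rescaling gives the claim. ∎
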